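\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fancybox}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\Res}{\mathcal{R}}

\title{A Short Convergence Proof for RECOVER\\ under a Polyak-\L ojasiewicz Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
RECOVER is an online method of Qi, Guo, Xu, Jin and Yang for stochastic compositional problems, including distributionally robust optimization (DRO) with a KL penalty. Their main theorem gives an $O(1/(\mu\epsilon))$ sample complexity under a $\mu$-Polyak-\L ojasiewicz (PL) condition, with one sample per iteration. Its proof runs two coupled inductions, one for the objective gap and one for the estimation error. We prove the theorem, for the same algorithm and parameters, from one scalar recursion: each stage divides the sum of the squared gradient norm and the squared estimation error by four, up to a noise term. The proof takes about a page and has explicit constants. We also observe that the original assumptions, if all imposed on the whole space, force the objective to be constant. Our proof does not use this fact, and it holds under weaker assumptions that admit non-convex examples.
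\end{abstract}

\section{Introduction}

DRO trains a model against an adversarial reweighting of the data. When the adversary pays a KL penalty with weight $\lambda$, the inner maximization has a closed form, and one is left to minimize $\lambda\log\E_\z[\exp(\ell(\w;\z)/\lambda)]+r(\w)$ for a loss $\ell$ and a regularizer $r$. This is a stochastic compositional problem,
\begin{equation}\label{eq:problem}
\min_{\w\in\R^d}F(\w):=f(\E_\z[g_\z(\w)])+r(\w).
\end{equation}
Qi et al.~\cite{qi21} proposed to solve it by COVER, which tracks the inner map and its Jacobian with STORM estimators~\cite{storm}. The restarted version, RECOVER, decreases the step size in stages and passes the estimators from each stage to the next. Their main result~\cite[Theorem~2]{qi21} states that, under a PL condition, RECOVER reaches an expected objective gap of $\epsilon$ in logarithmically many stages. The total cost is $O(1/(\mu\epsilon))$ samples for $\epsilon\le\mu$.

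The difficulty is that no large batch is drawn at a restart, so every stage inherits an estimation error. The analysis in~\cite{qi21} first cancels this error to bound the gradient. It then substitutes the gradient bound back to bound the error, and finally propagates the two bounds by two inductions, each of which uses the other.

\medskip
\noindent\ovalbox{\begin{minipage}{0.96\linewidth}\it
Is there a single quantity that every stage of RECOVER contracts?
\end{minipage}}
\medskip

\noindent There is: the squared gradient norm plus the squared estimation error, which we call the \emph{residual}. This leads to three simplifications.
\begin{enumerate}
\item \textbf{One estimator.} In a suitable norm, the two estimators form one STORM estimator whose error dominates the error in the search direction. The same inequality gives the smoothness of $F$. The compositional structure plays no further role.
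\item \textbf{One bound per stage.} The sum of two standard one-step inequalities telescopes to a bound on the whole residual. No separate variance lemma is needed.
\item \textbf{One induction.} Under the PL condition this bound reads $R_k\le R_{k-1}/4+O(2^{-k})$, where $R_k$ is the expected residual after stage $k$.
\end{enumerate}
The algorithm and the rate are due to~\cite{qi21}; our contribution is the proof. It is given in full in Appendices~\ref{app:cover} and~\ref{app:main}, and it invokes no earlier convergence result.

\section{Related Work}

The original proof~\cite{qi21} passes through four auxiliary lemmas (Lemmas~4--7 there), a stagewise gradient bound (Theorem~3) and a stagewise variance bound (Lemma~3) before the final induction. Jiang et al.~\cite{smvr} extended the method to multi-level compositions, using projected Jacobian estimators. Their Lemma~1 also carries two invariants across stages. Qi et al.~\cite{qi23} use related restarts for KL-constrained DRO. Table~\ref{tab} compares the structure of the closest proofs.

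Our two one-step inequalities are known, and we reprove them. The error recursion goes back to Cutkosky and Orabona~\cite{storm}. Liu, Nguyen and Tran-Dinh~\cite{lnt} gave a short analysis of single-level STORM in which the negative squared step length in the descent inequality absorbs the movement of the estimator. Li et al.~\cite{page} use the same device for PAGE, and under a PL condition they give the error extra weight so that it does not cancel. We borrow both ideas. Theorem~\ref{thm:stage} below is a compositional analogue of~\cite[Theorem~2.1]{lnt} with the estimation error kept on the left side, which is what allows it to be iterated.

The shortest PL analysis of STORM that we know is the recent one of Jiang et al.~\cite[Theorem~2]{geom}. For single-level problems, they show that the objective gap plus $q/\mu$ contracts at every step up to noise, where $q$ is the mean squared estimation error. They take momentum $a=\mu\eta$ and a step size $\eta$ of order at most $\mu/L^2$, where $L$ is the smoothness constant. This argument does not cover RECOVER, which uses $a=c\eta^2$. Once $\eta<\mu/(4c)$, the error recursion gains at most $2aq/\mu$ per step, which is less than the loss $\eta q/2$ in the descent inequality. We therefore contract over a stage. This also avoids the product estimates needed for a decreasing step size in~\cite{geom}.

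\begin{table}[t]
\centering
\caption{Structure of the proofs for restarted STORM-type methods with momentum $a=c\eta^2$.}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
Analysis & Bounds derived for a stage & Invariants across stages\\
\midrule
RECOVER~\cite{qi21} & two: gradient, estimation error & two: gap, estimation error\\
Stage-wise SMVR~\cite{smvr} & two: gradient, estimation error & two: gap, estimation error\\
RECOVER (this paper) & one: residual & one: residual\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

Let $g_\z:\R^d\to\R^p$ be differentiable and put $g=\E_\z[g_\z]$. As in~\cite{qi21}, samples are drawn independently and $\E_\z[\nabla g_\z]=\nabla g$. We write $\|\cdot\|$ for the Euclidean and Frobenius norms.

\begin{ass}\label{ass:1} There are nonnegative constants $C_f,L_f,C_g,L_g,L_r,\Delta_F$ such that:
\begin{enumerate}
\item[(a)] $f$ is $C_f$-Lipschitz and $\nabla f$ is $L_f$-Lipschitz on $\R^p$;
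\item[(b)] for all $\w,\w'$,
\[
\E\|g_\z(\w)-g_\z(\w')\|^2\le C_g^2\|\w-\w'\|^2,\qquad
\E\|\nabla g_\z(\w)-\nabla g_\z(\w')\|^2\le L_g^2\|\w-\w'\|^2;
\]
\item[(c)] $r$ is differentiable and $\nabla r$ is $L_r$-Lipschitz;
\item[(d)] $F_*=\inf F$ is finite, and the initial point satisfies $F(\bar\w_0)-F_*\le\Delta_F$.
\end{enumerate}
\end{ass}

\begin{ass}\label{ass:2} For some $\sigma>0$ and all $\w$,
$\ \E\|g_\z(\w)-g(\w)\|^2+\E\|\nabla g_\z(\w)-\nabla g(\w)\|^2\le\sigma^2$.
\end{ass}

Throughout, $L$ and $c$ are positive numbers with
\begin{equation}\label{eq:L}
L\ge\max\{2C_g^2L_f,\ 2C_fL_g,\ 2C_g^2L_f^2,\ 2C_f^2,\ L_r\},\qquad c=104L^2 .
\end{equation}

\noindent\textbf{Remark:} For their main theorem, Qi et al.\ absorb a smooth regularizer into the composition. Their setting is thus the case $r=0$ of ours. Their constant $L$ satisfies~\eqref{eq:L}, being a maximum over a longer list. Section~\ref{sec:pl} explains why we keep $r$ visible.

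\section{The Basic Algorithm: One Stage of COVER}\label{sec:cover}

COVER maintains an estimate $\bu$ of $g(\w)$ and an estimate $\bv$ of $\nabla g(\w)$, and it updates both by the same linear rule. We therefore regard $\y=(\bu,\bv)$ as one estimate of $H(\w)$, and measure it in a weighted Euclidean (semi)norm:
\[
H_\z=(g_\z,\nabla g_\z),\qquad H=\E_\z[H_\z]=(g,\nabla g),\qquad
|\y|^2=2C_g^2L_f^2\|\bu\|^2+2C_f^2\|\bv\|^2 .
\]
Algorithm~\ref{alg:cover} is COVER in this notation, with the constant step size used inside RECOVER. The next lemma contains all that we need about the composition.

\begin{algorithm}[t]
\caption{COVER$(\w_1,\y_1,\eta,T)$, from~\cite{qi21}}\label{alg:cover}
\begin{algorithmic}[1]
\STATE $a=c\eta^2$
\FOR{$t=1,\dots,T-1$}
\STATE $\w_{t+1}=\w_t-\eta\bd_t$, where $\bd_t=\bv_t^\top\nabla f(\bu_t)+\nabla r(\w_t)$ and $(\bu_t,\bv_t)=\y_t$
\STATE $\y_{t+1}=H_\z(\w_{t+1})+(1-a)(\y_t-H_\z(\w_t))$, with one fresh sample $\z$
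\ENDFOR
\STATE \textbf{return} $(\w_\tau,\y_\tau)$, with $\tau$ independent and uniform on $\{1,\dots,T\}$
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:norm}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, for all $\w,\w'$ and $\y=(\bu,\bv)$:
\begin{enumerate}
\item[(a)] $\|\bv^\top\nabla f(\bu)-\nabla(f\circ g)(\w)\|\le|\y-H(\w)|$;
\item[(b)] $\E|H_\z(\w)-H_\z(\w')|^2\le L^2\|\w-\w'\|^2$ and $\E|H_\z(\w)-H(\w)|^2\le L\sigma^2$;
\item[(c)] $\nabla F$ is $2L$-Lipschitz.
\end{enumerate}
\end{lem}

\subsection{Convergence of the Residual}

The algorithm aims at a pair with $\nabla F(\w)=0$ and $\y=H(\w)$. We measure progress by the residual of these two equations,
\[
\Res(\w,\y)=\|\nabla F(\w)\|^2+|\y-H(\w)|^2 .
\]

\begin{thm}\label{thm:stage}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold and let $0<\eta\le1/(16L)$. For any input $(\w_1,\y_1)$ that is independent of the fresh samples, the output of COVER satisfies
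\begin{equation}\label{eq:stage}
\E[\Res(\w_\tau,\y_\tau)]\le\frac{2\,\E[F(\w_1)-F_*]}{\eta T}+\frac{2\,\E|\y_1-H(\w_1)|^2}{aT}+4aL\sigma^2 .
\end{equation}
\end{thm}

\noindent\textbf{Remark:} A PL condition bounds the first numerator by $\E\|\nabla F(\w_1)\|^2/\mu$. Both numerators are then controlled by the residual of the input, so~\eqref{eq:stage} can be applied repeatedly.

\section{The Restarted Variant (RECOVER) under a PL Condition}\label{sec:recover}

RECOVER (Algorithm~\ref{alg:recover}) starts each stage from the full output of the previous one. We mark stage outputs with a bar.

\begin{algorithm}[t]
\caption{RECOVER$(\bar\w_0)$, from~\cite{qi21}}\label{alg:recover}
\begin{algorithmic}[1]
\STATE $\bar\y_0=H_\z(\bar\w_0)$, with one sample $\z$
\FOR{$k=1,\dots,K$}
\STATE $(\bar\w_k,\bar\y_k)=\text{COVER}(\bar\w_{k-1},\bar\y_{k-1},\eta_k,T_k)$
\ENDFOR
\STATE \textbf{return} $\bar\w_K$
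\end{algorithmic}
\end{algorithm}

\begin{ass}\label{ass:pl}
For some $\mu>0$ and all $\w$, $\ 2\mu(F(\w)-F_*)\le\|\nabla F(\w)\|^2$.
\end{ass}

\subsection{Scope of the PL Assumption}\label{sec:pl}

Bounded gradients are known to be incompatible with strong convexity on $\R^d$; see~\cite{hogwild}. There is a similar obstruction here, which may be folklore.

\begin{prop}\label{prop:const}
If Assumptions~\ref{ass:1}--\ref{ass:pl} hold with $r=0$, then $F$ is constant.
\end{prop}

\noindent\textbf{Remark:} This proves the most literal reading of~\cite[Theorem~2]{qi21} in a few lines, but it says nothing about the algorithm, and we do not use it. Our proof of Theorem~\ref{thm:main} also covers the following three settings, in which the obstruction disappears.
\begin{enumerate}
\item \emph{A smooth regularizer that is not Lipschitz}, such as weight decay. Assumption~\ref{ass:1}(c) allows this. Absorbing $r$ through the inner map $(g_\z,r)$ and the outer map $(s,s')\mapsto f(s)+s'$ gives exactly Algorithm~\ref{alg:cover}, since a deterministic coordinate is estimated without error. For example, take $f(s)=3\sin^2s$, $r(w)=w^2$ and $g_z(w)=w+z$ with $z$ standard normal. Then $F(w)=w^2+3\sin^2w$, which is non-convex and satisfies the PL condition~\cite{karimi}.
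\item \emph{An affine $f$, with no Lipschitz condition on $g_\z$ itself}, as allowed by a remark in~\cite{qi21}. Here $L_f=0$. The constant $C_g$ enters our proof only in products with $L_f$, and these terms are then absent.
\item \emph{A PL condition only along the run.} We use Assumption~\ref{ass:pl} only in the form $2\mu\E[F(\bar\w_k)-F_*]\le\E\|\nabla F(\bar\w_k)\|^2$ for $1\le k\le K$.
\end{enumerate}

\subsection{Convergence Analysis of RECOVER}

The values of $c$, $\epsilon_k$ and $\eta_k$ below are those of~\cite[Theorem~2]{qi21}.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:1}--\ref{ass:pl} hold. Put $\epsilon_1=\frac{c^2\sigma^2}{64\mu L^4}$, $\epsilon_k=\epsilon_1/2^{k-1}$ and $\eta_k=\min\{\frac{\sqrt{\mu\epsilon_k}L}{2c\sigma},\frac1{16L}\}$. Take any integers $T_k$ with
\begin{equation}\label{eq:T}
T_k\ge\max\Big\{\frac{4}{\mu\eta_k},\frac{8}{c\eta_k^2}\Big\}
=\max\Big\{\frac{8c\sigma}{\mu^{3/2}\sqrt{\epsilon_k}L},\frac{32c\sigma^2}{\mu L^2\epsilon_k}\Big\},
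\qquad T_1\ge\frac{\Delta_F}{\sigma^2}.
\end{equation}
Then for every $k\ge1$,
\begin{equation}\label{eq:main}
2\mu\,\E[F(\bar\w_k)-F_*]\le\E[\Res(\bar\w_k,\bar\y_k)]\le L\mu\epsilon_k/4 .
\end{equation}
In particular, $\E[F(\bar\w_K)-F_*]\le\epsilon$ after $K=\max\{1,\lceil\log_2\frac{L\epsilon_1}{4\epsilon}\rceil\}$ stages. For $\epsilon\le L\epsilon_1/8$ and the smallest admissible $T_k$, the number of samples is at most an absolute constant times
\begin{equation}\label{eq:samples}
\frac{\Delta_F}{\sigma^2}+\frac{L^{3/2}\sigma}{\mu^{3/2}\sqrt\epsilon}+\frac{L\sigma^2}{\mu\epsilon}.
\end{equation}
\end{thm}

\noindent\textbf{Remark:} Treating $L,\sigma,\Delta_F$ as constants, as~\cite{qi21} does, we obtain $K=O(\log(\epsilon_1/\epsilon))$ stages and $O(\max\{\mu^{-3/2}\epsilon^{-1/2},(\mu\epsilon)^{-1}\})$ samples. This is $O(1/(\mu\epsilon))$ for $\epsilon\le\mu$. The $O(\mu\epsilon_k)$ decay of the estimation error, which is a separate lemma in~\cite{qi21}, is contained in~\eqref{eq:main}.

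\medskip
\noindent\textbf{Remark:} The stage lengths stated in~\cite{qi21} are
\[
T_k=O\Big(\max\Big\{\frac{96c\sigma}{\mu^{3/2}\sqrt{\epsilon_k}L},\ \frac{2c^2\sigma^2}{\mu L^2\epsilon_k},\ \frac{\Delta_F}{\sigma^2}\Big\}\Big).
\]
They satisfy~\eqref{eq:T} with hidden constant $\max\{1,16/c\}$, which equals $1$ for $L\ge0.4$. The dependence on $L$ here and in~\eqref{eq:main} is present in the original argument too. The proof of Lemma~3 there takes $T_k\ge16c^2\sigma^2/(\mu L^4\epsilon_k)$, which exceeds $8/(c\eta_k^2)$ for every $L$. The noise term in its final induction is $c^2\sigma^2\eta_k^2/(4\mu L)=L\epsilon_k/16$.

\section{Conclusion}

We proved the convergence theorem for RECOVER by following one quantity, the joint residual of the iterate and its estimator. A stage bounds the residual of its output by the objective gap and estimation error of its input, and the PL condition turns this into a contraction. The argument keeps the original parameters, allows a smooth regularizer that is not Lipschitz, and needs the PL inequality only at the stage outputs.

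\appendix
\section*{Appendix}

\textbf{Notation.} Within a stage, $\e_t=\y_t-H(\w_t)$, and $\E_t$ is the expectation conditional on the history up to $(\w_t,\y_t)$. This history determines $\bd_t$ and $\w_{t+1}$. For the analysis only, we run the loop once more to define $(\w_{T+1},\y_{T+1})$.

\section{Proofs for Section~\ref{sec:cover}}\label{app:cover}

\subsection{Proof of Lemma~\ref{lem:norm}}
\begin{proof}
(a) By Jensen's inequality $g$ is $C_g$-Lipschitz, so $\nabla g$ has operator norm at most $C_g$. The vector to be bounded equals
\[
(\bv-\nabla g(\w))^\top\nabla f(\bu)+\nabla g(\w)^\top\big(\nabla f(\bu)-\nabla f(g(\w))\big).
\]
Its norm is at most $C_f\|\bv-\nabla g(\w)\|+C_gL_f\|\bu-g(\w)\|\le|\y-H(\w)|$.

(b) Apply Assumptions~\ref{ass:1}(b) and~\ref{ass:2} to the two components. By~\eqref{eq:L}, $2(C_g^2L_f)^2+2(C_fL_g)^2\le L^2$, and both weights in $|\cdot|^2$ are at most $L$.

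(c) Take $\y=H(\w')$ in (a). By (b) and Jensen's inequality, $\nabla(f\circ g)$ is $L$-Lipschitz. So is $\nabla r$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stage}}
\begin{proof}
Lemma~\ref{lem:norm}(c) gives $F(\w_{t+1})-F(\w_t)\le-\eta\langle\nabla F(\w_t),\bd_t\rangle+L\eta^2\|\bd_t\|^2$. Expand the inner product by $-2\langle x,x'\rangle=\|x-x'\|^2-\|x\|^2-\|x'\|^2$. Since $\|\bd_t-\nabla F(\w_t)\|\le|\e_t|$ by Lemma~\ref{lem:norm}(a), and $2L\eta\le\frac12$,
\begin{equation}\label{eq:descent}
\frac2\eta\big(F(\w_{t+1})-F(\w_t)\big)\le|\e_t|^2-\|\nabla F(\w_t)\|^2-\frac12\|\bd_t\|^2 .
\end{equation}

Next, write the estimator update as
\[
\y_{t+1}=(1-a)\y_t+\big[H_\z(\w_{t+1})-H_\z(\w_t)\big]+aH_\z(\w_t).
\]
Thus $\e_{t+1}$ has conditional mean $(1-a)\e_t$. By Lemma~\ref{lem:norm}(b), the two random terms have conditional variances at most $L^2\eta^2\|\bd_t\|^2$ and $a^2L\sigma^2$. Hence
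\[
\E_t|\e_{t+1}|^2\le(1-a)^2|\e_t|^2+2L^2\eta^2\|\bd_t\|^2+2a^2L\sigma^2 .
\]
Since $8L^2\eta^2\le a\le1$, this implies
\begin{equation}\label{eq:error}
\frac2a\big(\E_t|\e_{t+1}|^2-|\e_t|^2\big)\le-2|\e_t|^2+\frac12\|\bd_t\|^2+4aL\sigma^2 .
\end{equation}

Add~\eqref{eq:descent} and~\eqref{eq:error}. The terms in $\bd_t$ cancel. With $\Phi_t=\E\big[\frac2\eta(F(\w_t)-F_*)+\frac2a|\e_t|^2\big]\ge0$, we obtain
\[
\Phi_{t+1}+\E[\Res(\w_t,\y_t)]\le\Phi_t+4aL\sigma^2 .
\]
We may assume $\Phi_1<\infty$, and then every term is finite. Averaging over $t=1,\dots,T$ gives $\E[\Res(\w_\tau,\y_\tau)]\le\Phi_1/T+4aL\sigma^2$, which is~\eqref{eq:stage}.
\end{proof}

\section{Proofs for Section~\ref{sec:recover}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Let $R_k=\E[\Res(\bar\w_k,\bar\y_k)]$, $a_k=c\eta_k^2$ and $s_k=L\sigma^2/2^{k-1}$. The parameter choices give
\[
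\eta_k=\frac{2^{-(k-1)/2}}{16L},\qquad 4a_kL\sigma^2=\frac{13}{8}s_k\le2s_k,\qquad L\mu\epsilon_k=169s_k,
\]
and~\eqref{eq:T} says that $\mu\eta_kT_k\ge4$ and $a_kT_k\ge8$.

In the first stage, $T_1\ge\Delta_F/\sigma^2$, and $\E|\bar\y_0-H(\bar\w_0)|^2\le s_1$ by Lemma~\ref{lem:norm}(b). So~\eqref{eq:stage} gives $R_1\le32s_1+s_1/4+2s_1\le35s_1$. For $k\ge2$, \eqref{eq:stage} and the PL inequality at $\bar\w_{k-1}$ give
\[
R_k\le\frac{\E\|\nabla F(\bar\w_{k-1})\|^2}{\mu\eta_kT_k}+\frac{2\,\E|\bar\y_{k-1}-H(\bar\w_{k-1})|^2}{a_kT_k}+2s_k\le\frac{R_{k-1}}4+2s_k .
\]
Since $s_{k-1}=2s_k$, induction yields $R_k\le35s_k\le L\mu\epsilon_k/4$. The PL inequality at $\bar\w_k$ completes~\eqref{eq:main}, and the choice of $K$ ensures $L\epsilon_K/8\le\epsilon$.

Finally, the two terms in the maximum in~\eqref{eq:T} equal $64(L/\mu)2^{(k-1)/2}$ and $\frac{256}{13}2^{k-1}$. The number of samples is therefore at most $\sum_{k\le K}T_k=O(\Delta_F/\sigma^2+(L/\mu)2^{K/2}+2^K)$. For $\epsilon\le L\epsilon_1/8$ we have $2^K\le L\epsilon_1/(2\epsilon)\le85L\sigma^2/(\mu\epsilon)$, which gives~\eqref{eq:samples}.
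\end{proof}

\subsection{Proof of Proposition~\ref{prop:const}}
\begin{proof}
With $r=0$ we have $\|\nabla F\|\le C_fC_g$, so $M=\sup F-F_*$ is finite by the PL inequality. By Lemma~\ref{lem:norm}(c), an ascent step from any $\w$ satisfies
\[
M\ge F\Big(\w+\frac{\nabla F(\w)}{2L}\Big)-F_*\ge F(\w)-F_*+\frac{\|\nabla F(\w)\|^2}{4L}\ge\Big(1+\frac\mu{2L}\Big)(F(\w)-F_*).
\]
Taking the supremum over $\w$ gives $M\ge(1+\frac{\mu}{2L})M$, so $M=0$.
\end{proof}

\end{document}
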